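\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Energy Proof of Robust Event-Triggered Consensus in Undirected Integrator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Zhang, Lv and Li on event-triggered consensus of integrators over a connected undirected graph with additive dynamic uncertainties. One energy identity replaces the operator representation of the sampling errors, the transfer matrices and the structured singular value. Under a weaker gain condition than the original one, and for all causal uncertainties of that gain, every solution defined for all time reaches average consensus. Zeno behavior is excluded when the uncertainties have continuous outputs, apart from direct feedthrough terms that satisfy a spectral bound. The original theorem excludes Zeno behavior without such restrictions, and two examples show that this clause is false as stated. A second identity reproves, with a larger margin, the whole companion theorem on causal uncertainties in the edge weights.
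\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{vent-triggered} control lets each agent of a network stay silent until its last broadcast has become too inaccurate \cite{survey}. For exactly known integrators, consensus under such a rule is commonly proved with the squared norm of the disagreement as a Lyapunov function \cite{NC,Kia}, as it is under continuous communication \cite{OM}.

Zhang, Lv and Li \cite{ZLL} asked whether consensus survives frequency-domain uncertainties. Let $\eta$ bound the gain of an additive uncertainty in each agent, let $\beta$ be the coupling gain, $\alpha$ the relative triggering threshold, and $\lambda_N$ the largest Laplacian eigenvalue. Their main result \cite[Theorem 4]{ZLL} asserts consensus, and the absence of Zeno behavior, whenever
\begin{equation}\label{old}
(\beta\lambda_N+1)\max\{\eta,\sqrt{2\alpha\lambda_N}\}<1.
\end{equation}
The proof represents the sampling error as the image of a linear operator and passes to the frequency domain. It then removes the consensus mode, computes four transfer matrices, and applies the robust stability theorem for the structured singular value together with an upper bound on that quantity. The Zeno argument is omitted. Reference \cite{ZL} carries the operator method over to a single linear plant, and treats Zeno behavior for strictly proper rational uncertainties.

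The closest time-domain arguments concern agents with a shortage of passivity. Reference \cite{PM} synchronizes such agents by weak continuous coupling, and \cite{LSL} adds event triggering in a distributed optimization algorithm. The analysis in \cite{LSL} uses a storage function for each agent, Young's inequality on each edge and an invariance principle. It assumes that a global solution exists, and its conditions involve node degrees, so it does not yield \eqref{old}.

We follow this time-domain tradition. The point is to treat the uncertainty and the sampling error as a single signal, the difference between the broadcast value and the state, and to expand the Laplacian form of that difference. The cross term is an exact derivative, and the two squares are precisely the quantities to be bounded. The triangle inequality does the rest, under the condition
\begin{equation}\label{new}
\kappa:=\eta\beta\lambda_N+\sqrt{2\alpha\lambda_N}<1,
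\end{equation}
which is implied by \eqref{old}. This proves the consensus assertion of \cite{ZLL} in full: on a connected undirected graph, it holds for every causal uncertainty of gain at most $\eta$ and every solution defined for all time.

The Zeno assertion cannot be proved as stated, because it fails for a linear time-invariant uncertainty satisfying \eqref{old}. We prove it when the uncertainties have continuous outputs up to direct feedthrough terms obeying a spectral bound. Under \eqref{new} alone, this covers all strictly proper uncertainties in $\mathcal{RH}_\infty$, and all of $\mathcal{RH}_\infty$ on bipartite graphs. The dynamic average consensus results of \cite{ZLL} are not considered here.

Section \ref{s2} fixes the terminology. Section \ref{s3} contains the proofs, first for additive uncertainties and then for uncertain edge weights. The counterexamples are in Section \ref{s4}, and Section \ref{s5} closes the paper.

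{\it Notations:} $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $1_N$ is the vector of ones. For a square matrix $P$, $\rho(P)$ is its spectral radius and $\abs(P)$ has the entries $|P_{ij}|$. $\mathcal{RH}_\infty$ is the set of proper stable real rational transfer functions. Theorem numbers in \cite{ZLL} refer to its arXiv version.

\section{Mathematical Preliminaries}\label{s2}
\subsection{Signals and Operators}
For a signal $v$, write $\|v\|_T=(\int_0^T|v|^2dt)^{1/2}$, and let $\|v\|$ be the norm of $\mathcal L_2=\mathcal L_2[0,\infty)$.

\begin{definition}
An operator $\Delta$ on $\mathcal L_2$ has \emph{gain at most $\eta$} if $\|\Delta v\|\le\eta\|v\|+b$ for some constant $b\geq0$ and all $v$. It is \emph{causal} if its output on each $[0,T)$ depends only on its input on $[0,T)$.
\end{definition}

All operators below are causal, as is implicit in the feedback loops of \cite{ZLL}. Linearity is not required. Setting the input to zero after time $T$ gives
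\begin{equation}\label{gain}
\|\Delta v\|_T\le\eta\|v\|_T+b .
\end{equation}
By the triangle inequality, a diagonal operator whose entries have gain at most $\eta$ also has gain at most $\eta$.

\subsection{Graph Theory}
\begin{assumption}
Throughout, the graph has $N\ge2$ vertices and weights $a_{ij}=a_{ji}\ge0$, and is connected.
\end{assumption}

Let $B$ have one column for each edge $\{i,j\}$, with $\sqrt{a_{ij}}$ in row $i$, $-\sqrt{a_{ij}}$ in row $j$, and zeros elsewhere. The Laplacian is $L=BB^\top$, so $|B|=|B^\top|=\sqrt{\lambda_N}$. The kernel of $B^\top$ is spanned by $1_N$, and
\[
\sum_{i,j}a_{ij}(z_i-z_j)^2=2|B^\top z|^2,\qquad z\in\mathbf R^N.
\]

\section{Robust Consensus via an Energy Identity}\label{s3}
\subsection{Additive Dynamic Uncertainties}
The network of \cite{ZLL} is
\begin{equation}\label{sys}
\dot x=u=-\beta L\hat y,\qquad y=x+d,\qquad d_i=\Delta_iu_i,
\end{equation}
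where $\Delta_i$ has gain at most $\eta$ and $\hat y_i$ is the last sample of $y_i$. With $\epsilon=\hat y-y$, the triggering functions are
\begin{equation}\label{trig}
f_i=\epsilon_i^2-\alpha\sum_{j}a_{ij}(\hat y_i-\hat y_j)^2-\mu e^{-\nu t}.
\end{equation}
The constants $\alpha,\beta,\mu,\nu$ are positive.

All agents take a first sample at $t=0$, before any input is applied. The vector $\hat y$ is then held while all $f_i$ are negative. Otherwise an \emph{update} occurs: every agent with $f_i\ge0$ replaces $\hat y_i$ by the present value of $y_i$. If some $f_j$ is nonnegative afterwards, another update follows at the same instant. We call this process the \emph{run}. \emph{Zeno behavior} means infinitely many updates in bounded time.

The consensus proof needs much less than this description. A \emph{solution} on $[0,T^*)$, $T^*\le\infty$, is a locally absolutely continuous $x$ and a locally square integrable $\hat y$ for which \eqref{sys} and all the inequalities $f_i\le0$ hold almost everywhere. The run is a solution up to the first time, if any, at which updates accumulate.

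\begin{theorem}\label{main}
Suppose that the $\Delta_i$ are causal with gain at most $\eta$ and that \eqref{new} holds, as it does under \eqref{old}. For every solution on $[0,T^*)$, the signals $B^\top x$, $B^\top\hat y$, $u$, $d$ and $\epsilon$ are square integrable on $[0,T^*)$. If $T^*=\infty$, then every $x_i(t)$ tends to $\frac1N\sum_jx_j(0)$.
\end{theorem}

\begin{proof}
Let $w=B^\top\hat y$ and $T<T^*$. Since $d+\epsilon=\hat y-x$ and $\frac{d}{dt}|x|^2=-2\beta(B^\top x)^\top w$, expanding a square gives
\begin{equation}\label{id}
\frac1\beta\frac{d}{dt}|x|^2+|B^\top x|^2+|w|^2=|B^\top(d+\epsilon)|^2.
\end{equation}
From \eqref{gain} and $u=-\beta Bw$, and from $\sum_if_i\le0$, we have
\begin{align}
\|d\|_T&\le\eta\beta\sqrt{\lambda_N}\,\|w\|_T+b,\label{d}\\
\|\epsilon\|_T^2&\le2\alpha\|w\|_T^2+N\mu/\nu.\label{eps}
\end{align}
Hence $\|B^\top(d+\epsilon)\|_T\le\kappa\|w\|_T+c_0$, where $c_0=\sqrt{\lambda_N}\,(b+\sqrt{N\mu/\nu})$. Integrating \eqref{id} yields
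\[
\|B^\top x\|_T^2+\|w\|_T^2\le\frac{|x(0)|^2}{\beta}+(\kappa\|w\|_T+c_0)^2 .
\]
As $\kappa<1$, both norms on the left are bounded independently of $T$. So are those of $u=-\beta Bw$, $d$ and $\epsilon$, by \eqref{d} and \eqref{eps}.

Let $T^*=\infty$. The function $|B^\top x|^2$ and its derivative $2(B^\top x)^\top B^\top u$ are both integrable. The function therefore has a limit, and the limit is zero. Since the graph is connected and $1_N^\top x$ is constant, the claim follows.
\end{proof}

\begin{remark}
The proof uses only the size of $\epsilon$ along the given solution, so there is no need to express $\epsilon$ as the image of an operator. Taking $\eta=0$ gives the nominal consensus condition $2\alpha\lambda_N<1$ of \cite[Theorem 2]{ZLL}.
\end{remark}

\begin{remark}
The ingredients are classical. Completing squares in the derivative of $|x|^2$ is standard in event-triggered consensus \cite{NC,Kia}. Absorbing $\kappa\|w\|_T$ is the elementary step behind the small-gain theorem \cite{DV}, and the last paragraph is a form of Barbalat's argument. For a passivity shortage $\eta$ and a common threshold $\alpha$, the conditions of \cite[Theorem 1]{LSL} take the form \eqref{new} with $\lambda_N$ replaced by its upper bound $2\max_iL_{ii}$.
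\end{remark}

\subsection{Exclusion of Zeno Behavior}
A gain bound says nothing about the values of $d$ at single instants, and these are what the agents sample. Section \ref{s4} shows that some regularity must be assumed.

\begin{assumption}\label{reg}
For every $v\in\mathcal L_2$, $\Delta_iv=k_iv+\Gamma_iv$, where $k_i$ is a fixed number, and $(\Gamma_iv)(t)$ is continuous in $t\ge0$ and determined by $v$ on $[0,t)$.
\end{assumption}

\begin{theorem}\label{zeno}
Suppose that the hypotheses of Theorem \ref{main} and Assumption \ref{reg} hold. Put $P=-\beta\diag(k_1,\dots,k_N)L$. If $\rho(\abs(P))<1$, in particular if all $k_i$ vanish, then the run has no Zeno behavior, exists for all time, and reaches average consensus.
\end{theorem}

\begin{proof}
Write $y=p+P\hat y$, where $p_i=x_i+\Gamma_iu_i$. While $\hat y$ is held, the $f_i$ are continuous, so the next update, if there is one, is well defined. By Theorem \ref{main}, it suffices to rule out infinitely many updates at times $t_1\le t_2\le\cdots$ with a finite limit $T$.

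In that case $u\in\mathcal L_2[0,T)$ by Theorem \ref{main}. Extending $u$ by zero shows that $p$ is continuous on $[0,T]$, so $p(t_n)$ converges. Let $z^0$ be the first sample and $z^n$ the value of $\hat y$ after the $n$th update. That update replaces some coordinates of $z^{n-1}$ by those of
\[
p(t_n)+Pz^{n-1},
\]
and by \eqref{trig} it moves each of them by at least $\sqrt{\mu e^{-\nu T}}$. We obtain a contradiction by showing that $z^n$ converges. If $P=0$, this is immediate: each coordinate is eventually constant or tends to $p_i(T)$.

In general, $\xi=\sum_{l\ge0}\abs(P)^l1_N$ has positive entries, and $\abs(P)\xi=\xi-1_N\le q\xi$ entrywise for some $q\in[0,1)$. Choose $R$ with $|z^0_i|\le R\xi_i$ and $|p_i|\le(1-q)R\xi_i$ on $[0,T]$ for all $i$. By induction $|z_i^n|\le R\xi_i$, so
\[
r=\max_i\frac{\limsup_nz_i^n-\liminf_nz_i^n}{\xi_i}
\]
is finite. For a coordinate replaced finitely often, the numerator is zero. For any other, the convergence of $p(t_n)$ bounds it by $\sum_j|P_{ij}|r\xi_j\le qr\xi_i$. Thus $r\le qr$, and $r=0$.
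\end{proof}

\begin{corollary}\label{cor}
Let $\Delta_i\in\mathcal{RH}_\infty$ have $\mathcal H_\infty$ norm at most $\eta$, and let \eqref{new} hold. The conclusions of Theorem \ref{zeno} hold in each of the following cases:

1) all $\Delta_i$ are strictly proper;

2) the graph is bipartite;

3) $2\beta|\Delta_i(\infty)|L_{ii}<1$ for all $i$.
\end{corollary}

\begin{proof}
A state-space realization gives Assumption \ref{reg} with $k_i=\Delta_i(\infty)$, and $|k_i|\le\eta$. In case 1), $P=0$. In case 2), changing signs on one side of the bipartition shows that $\abs(L)$ is similar to $L$. As $\abs(P)\le\eta\beta\abs(L)$ entrywise, $\rho(\abs(P))\le\eta\beta\lambda_N<1$. In case 3), every row sum of $\abs(P)$ is less than one.
\end{proof}

\begin{remark}
Case 3) covers the additive-uncertainty simulations of \cite{ZLL} that satisfy \eqref{old}, where $\beta\le0.2$, $|k_i|\le0.4133$ and $L_{ii}\le3.5$. The last paragraph of the proof of Theorem \ref{zeno} adapts the convergence criterion of Chazan and Miranker for asynchronous iterations \cite{CM}. Excluding Zeno behavior through a limit at the accumulation time is also a known device; see, e.g., \cite{BBELL}.
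\end{remark}

\subsection{Network Topology Uncertainties}
In the second model of \cite{ZLL}, the states are measured exactly and the edges are perturbed:
\begin{equation}\label{edge}
\begin{aligned}
\dot x&=u=-\beta B(w+v),& y&=x,\\
w&=B^\top\hat y,& v&=\Delta^cw.
\end{aligned}
\end{equation}
The triggering functions and the update rule are unchanged.

\begin{theorem}\label{top}
If $\Delta^c$ is causal with gain at most $\delta$ and $\delta^2+2\alpha\lambda_N<1$, then the run of \eqref{edge} has no Zeno behavior and reaches average consensus.
\end{theorem}

\begin{proof}
Since $y=x$ is continuous, the run exists up to the first accumulation time $T^*\le\infty$ of its updates. Put $g=B^\top\epsilon$, so that $B^\top x=w-g$. Then
\begin{align*}
\frac1\beta\frac{d}{dt}|x|^2&=-2(w-g)^\top(w+v)\\
&=|v|^2+|g|^2-|w|^2-|w+v-g|^2 .
\end{align*}
Drop the last square, integrate up to $T<T^*$, and use \eqref{gain} and \eqref{eps}:
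\[
(1-2\alpha\lambda_N)\|w\|_T^2\le(\delta\|w\|_T+b)^2+c_1,
\]
where $c_1=|x(0)|^2/\beta+\lambda_NN\mu/\nu$. Hence $w$ is square integrable on $[0,T^*)$, and so are $v$, $g$, $u$ and $B^\top x$. If agent $i$ takes consecutive samples at times $s$ and $t$, then
\[
\mu e^{-\nu t}\le|x_i(t)-x_i(s)|^2\le(t-s)\|u\|_{T^*}^2 .
\]
This forces $T^*=\infty$. The last paragraph of the proof of Theorem \ref{main} now applies unchanged.
\end{proof}

\begin{remark}
Theorem 5 of \cite{ZLL} requires both $\delta^2$ and $2\alpha\lambda_N$ to be less than $\lambda_2^2/(\lambda_2^2+\lambda_N^2)$, where $\lambda_2$ is the smallest positive eigenvalue of $L$. This ratio is at most $1/2$, so Theorem \ref{top} contains that result and removes its dependence on $\lambda_2$.
\end{remark}

\section{Examples of Zeno Behavior}\label{s4}
Disturbances are known to be able to destroy the separation of events \cite{BH}. In the two examples below, the uncertainty itself does so although \eqref{old} holds. Neither example is needed for the proofs above, and $\nu>0$ is arbitrary in both.

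\subsection{A Linear Time-Invariant Uncertainty}
Take $N=2$, $a_{12}=1$, $\beta=1/2$, $\alpha=\mu=10^{-5}$, $x(0)=(2,0)^\top$ and $\Delta_2=0$. Put $T=1/100$, $T_l=(1-2^{-l})T$ and $h_l=2^{-l-2}T$ for $l\ge1$. Let $\phi$ be a symmetric triangular pulse of height one on each $[T_l,T_{l+1}]$, and zero elsewhere. Let $\Delta_1$ have step response $\phi/20$, that is,
\[
\Delta_1(s)=\frac1{20}\sum_{l\ge1}e^{-sT_l}\frac{(1-e^{-sh_l})^2}{sh_l}.
\]
For $\operatorname{Re}s>0$, the $l$th summand has modulus at most $\min\{|s|h_l,4/(|s|h_l)\}$. Splitting the sum at $|s|h_l=2$ gives two geometric series, each at most $4$. So $\Delta_1$ is analytic and bounded by $\eta=2/5$ in the right half-plane, and defines a causal operator of gain at most $\eta$. The left side of \eqref{old} equals $4/5$.

On $[0,T/2]$ we have $d=0$, $u=(-1,1)^\top$ and $\epsilon_i^2=t^2<4\alpha$, so no update occurs. Since $\phi$ vanishes before $T/2$, this part of the input determines $d_1$ on $[0,T)$, where $d_1=-\phi/20$. As long as $t<T$ and $|\hat y_1-\hat y_2|\le3$, we have $|x_i-x_i(0)|\le0.015$ and $|d_1|\le0.05$, so every update preserves $|\hat y_1-\hat y_2|\le3$. Thus $y$ is Lipschitz on compact subintervals of $[0,T)$, the run exists on $[0,T)$, and there $|\epsilon_1|\le\sqrt{9\alpha+\mu}=0.01$.

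If agent 1 sampled only finitely often before $T$, then near $T$ the output $y_1$ would stay in an interval of length $0.02$. But $x_1$ has a limit at $T$, while $d_1$ takes both values $0$ and $-0.05$ arbitrarily close to $T$. Hence the updates accumulate at $T$. Because $y$ is continuous on $[0,T)$, this does not depend on how a jumping output would be sampled.

\subsection{Constant Gains}
Next we show that the spectral bound in Theorem \ref{zeno} cannot simply be deleted. Let agents $1,\dots,8$ form a complete graph with unit weights, and join agent 9 to agents 1 and 2 with a small weight $\tau>0$. Take $\beta=22$, $\alpha=\tau/50$, $\mu=2$ and constant uncertainties $\Delta_i=k_i$, where
\begin{gather*}
\beta k_1=\beta k_2=c:=\frac{11}{89+11\tau},\\
\beta k_3=\dots=\beta k_8=-\frac19,\qquad k_9=0 .
\end{gather*}
Here $\eta=c/22$. As $\tau\to0$, we have $\lambda_N\to8$ and $\eta\to1/178$, so the left side of \eqref{old} tends to $177/178$. Start from $x_3=\dots=x_8=-1/2$ and
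\[
x_{1,2}=\frac32\pm\frac{11}{2(8+\tau)},\qquad x_9=-\frac{143}{2\tau}-\frac{19}{2}.
\]
The first eight entries of $Lx$ are $89+11\tau$, $78+11\tau$, $-4,\dots,-4$. After the first sample, $\hat y=x$ and $\epsilon_i=\beta k_i(Lx)_i$.

If $\hat y$ changes by a vector $\zeta$ with $\zeta_9=0$ and $S=\sum_j\zeta_j$, then $\epsilon_i$ changes by $\zeta_i+c((8+\tau)\zeta_i-S)$ for $i=1,2$, and by $\zeta_i-(8\zeta_i-S)/9$ for $i=3,\dots,8$. The error $\epsilon_9$ stays zero. An agent that samples has $\zeta_i=-\epsilon_i$. Using $11c(7+\tau)=11-12c$, we obtain the following successive errors when the listed agents sample:
\[
\begin{array}{ccc|c}
\epsilon_1&\epsilon_2&\epsilon_3,\dots,\epsilon_8&\text{agents}\\ \hline
11&11-11c&4/9&1\\
-11+12c&11&-7/9&2\\
-11+23c&-11+12c&-2&3,\dots,8\\
-11+11c&-11&-4/9&2
\end{array}
\]
The last row is the negative of the first, with agents 1 and 2 exchanged. Sampling by agent 2, agent 1 and agents $3,\dots,8$, in that order, therefore restores both $\epsilon$ and $\hat y$.

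It remains to check that \eqref{trig} selects exactly these agents. Along the cycle, $\hat y_1,\dots,\hat y_8$ stay bounded as $\tau\to0$, while $\tau\hat y_9\to-143/2$. The threshold for $\epsilon_i^2$ thus tends to $2+143^2/200\in(100,121)$ for $i=1,2$, and to $2\in(1,4)$ for $i=3,\dots,8$. In the first group, the listed agents have $|\epsilon_i|=11$ and the unlisted ones have $|\epsilon_i|<10$. In the second, the corresponding values are $|\epsilon_i|=2$ and $|\epsilon_i|<1$. For small $\tau$, the run therefore repeats this cycle forever at $t=0$.

This example, unlike the first, relies on our rule that a sample is read before its own effect on $u$. Reference \cite{ZLL} does not specify how direct feedthrough is resolved at an update.

\section{Conclusion}\label{s5}
The robust consensus theorem of \cite{ZLL} follows, for all causal uncertainties and all global solutions, from the identity \eqref{id} and two norm bounds. Its Zeno clause needs further hypotheses, and Theorem \ref{zeno} supplies sufficient ones. For uncertain edge weights, no such hypotheses are needed.

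We have not determined whether another way of resolving direct feedthrough at updates would exclude Zeno behavior for all of $\mathcal{RH}_\infty$, on every connected undirected graph, under \eqref{new} alone.

\end{document}
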